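\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\title{Exact and Optimal Risk of Heavy Tailed Horseshoe Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Womack and Yang showed that the Ces\`aro average Kullback--Leibler risk of their heavy tailed horseshoe prior is $o(n^{-1}\log n)$ at the origin. We show that it equals $n^{-1}\{\log\log n+o(1)\}$ and that this rate is optimal, constant included, among all predictors with the same worst-case one-step risk. More generally, we determine the trade-off between risk at the origin and worst-case risk, the first to a factor $1+o(1)$ and the second to an additive $o(1/n)$. A wide class of fixed priors attains this trade-off without tuning. We then find the Ces\`aro risk to within $O(1/n)$ at every true value of every normal model with polynomial mean, identifiable or not. No normal scale mixture prior has a smaller coefficient of $n^{-1}\log n$, even if it is chosen with knowledge of the truth.
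\end{abstract}

\section{Introduction}
We study sequential prediction in the normal mean model
\begin{equation}\label{model}
y_k\mid\phi\stackrel{iid}{\sim}\N(\phi,1),\qquad
\phi\mid\gamma\sim\N(0,1/\gamma),\qquad \gamma\sim\mathcal G .
\end{equation}
This is one coordinate of a global-local model whose global parameters are held fixed. It is the setting of the risk bounds in \cite{CPS,BDPW,WY}.

A \emph{predictor} is any sequence of densities $q_k(\cdot\mid y_1,\dots,y_k)$, $k\ge0$. Its one-step Kullback--Leibler (K-L) risk, Ces\`aro risk and worst-case risk are
\[
r_k(\phi_0)=\E_{\phi_0}\mathrm{KL}\{\N(\phi_0,1)\,\|\,q_k\},\qquad
R_n(\phi_0)=\frac1n\sum_{k=0}^{n-1}r_k(\phi_0),\qquad
\bar r_n=\sup_{\phi_0\in\R}r_n(\phi_0).
\]
The risks of a prior are those of its posterior predictive densities. In that case the chain rule identifies $nR_n(\phi_0)$ with the K-L divergence between the true law and the marginal law of $(y_1,\dots,y_n)$.

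\subsection{The Horseshoe and Heavy Tailed Horseshoe Priors}
Consider the hierarchy
\begin{equation}\label{hier}
\gamma\mid p,\omega\sim\mathrm{Gamma}(p,\omega),\qquad
\omega\mid p\sim\mathrm{Gamma}(1-p,1),\qquad p\sim\varpi .
\end{equation}
Fixing $p=1/2$ gives the horseshoe (HS) of Carvalho, Polson and Scott \cite{CPS}. For this prior and for the HS+ of Bhadra et al.\ \cite{BDPW}, the known bounds are
\[
nR_n(0)\le\tfrac12\log n-j\log\log n+O(1),
\]
with $j=1$ and $j=2$ respectively.

Womack and Yang \cite{WY} take $p$ uniform. The result is the heavy tailed horseshoe (HTHS), under which $\log\gamma$ has density $1/(u^2+\pi^2)$. Under their HTHS+ this density is $2/(u^2+4\pi^2)$. Their variant $\mathrm{HTHS}_\lambda$ uses $\varpi(p)=\int_0^\infty z p^{z-1}(1+z)^{-2}dz$. Their Theorem 3 states that the HTHS(+) satisfies
\begin{equation}\label{old}
nR_n(0)\le a\log n+C_a\qquad\text{for every }a>0 .
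\end{equation}
Related priors are the log-$t$ priors of Schmidt and Makalic \cite{SM}, which include the HTHS(+), and the log-adjusted priors of \cite{HIS}. Similar singularities at the origin appear in Robbins' work on sequential tests \cite{Rob}.

\subsection{Super-efficiency and Its Price}
A smaller upper bound would not settle the matter. The prior mass inequality of Clarke and Barron \cite{CB}, which underlies \eqref{old}, readily gives $O(\log\log n)$. A prior with an atom at zero gives $O(1)$, and the predictor that ignores the data has no risk at the origin at all. The question is how small the risk at the origin can be for a given risk elsewhere.

Bickel \cite{Bic} posed this question for squared error. His work and the inequality of Brown and Low \cite{BL} give the leading term, and Johnstone \cite{Joh} found the second term in the closely related sparse minimax problem. For sparse prediction under K-L loss, Mukherjee and Johnstone \cite{MJ} found the leading term, which the horseshoe attains when its global scale is calibrated to the sparsity \cite{ZR}. Han \cite{Han} gives much finer comparisons of worst-case squared error within a class of polynomially tailed priors with oracle global scales. In the sequential setting, van der Pas and Gr\"unwald \cite{PG} show that the switch criterion, which is consistent, has worst-case risk of order $n^{-1}\log\log n$.

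We prove a lower bound for all predictors that is accurate to $o(1)$ in $n\bar r_n$, and we show that the HTHS attains it. This accuracy is necessary: an error of $O(1)$ in $n\bar r_n$ changes the optimal risk at the origin by a constant factor. Section \ref{sec:ext} extends the exact Ces\`aro risk to polynomial models. The proofs are in the Appendix. They use the three-point priors and threshold analysis familiar from \cite{Bic,Joh}, an identity of Brown, George and Xu \cite{BGX}, and Watanabe's approach to Bayes risk through resolution of singularities \cite{Wat}.

\section{Theoretical Properties}
This section describes the class of priors, defines the optimal trade-off, and states the main results.

\subsection{Marginal of $\log\gamma$}
Let $\log\gamma$ have density $g$ on $\R$. We allow $\int g<1$, with the remaining mass at $\gamma=\infty$, that is, at $\phi=0$. Write
\[
S(u)=\Pr(\log\gamma>u),\qquad H(u)=g(u)/S(u)
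\]
for the survival and hazard functions. Our only assumption is that $g$ is positive and continuously differentiable, with
\begin{equation}\tag{A}\label{A}
|(\log g)'(u)|\le K(1+|u|)^{-\alpha}\quad\text{on }\R,\text{ for some }K<\infty,\ \alpha\in(0,1).
\end{equation}
This holds for the HTHS(+) and all log-$t$ priors. It fails for the HS(+), where $(\log g)'(u)\to-1/2$ as $u\to\infty$. Mixing over the shape parameter produces it under a mild condition.

\begin{prop}\label{prop}
If $\varpi(p)\ge c\{p(1-p)\}^k$ for some $c,k>0$, then the prior \eqref{hier} satisfies \eqref{A}. This covers $\mathrm{HTHS}_\lambda$ and every Beta prior on $p$.
\end{prop}

\subsection{The Risk Frontier}
Let $\psi$ and $\Phi$ be the standard normal density and distribution function. For small $h>0$, let $t=t(h)>1$ solve $t\psi(t)=h$, and put
\begin{equation}\label{F}
W(t)=\max_{\theta>0}\theta^2\Phi(t-\theta),\qquad F(h)=\tfrac12W\{t(h)\}-1 .
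\end{equation}
If $h$ is read as a fraction of nonzero means, $t(h)$ agrees asymptotically with the oracle threshold in \cite[Theorem 2]{Han}. We show in the Appendix that, as $h\to0$,
\begin{equation}\label{Fprop}
F(h)=\log\frac1h-(1+o(1))\Big(2\log\frac1h\,\log\log\frac1h\Big)^{1/2},
\qquad F(bh)=F(h)-\log b+o(1),
\end{equation}
the latter locally uniformly in $b>0$.

\subsection{K-L Risk}
The first theorem replaces \eqref{old} by exact asymptotics, which are governed by the hazard of $\log\gamma$ at $\log n$.

\begin{thm}\label{thm:exact}
Assume \eqref{A} and let $h_n=H(\log n)$. Then $h_n\to0$ and
\begin{align}
nR_n(0)&=\log\frac1{S(\log n)}-(1+o(1))\,h_n\log\log\frac1{h_n},\label{e1}\\
nr_n(0)&=(1+o(1))\,h_n,\label{e2}\\
n\bar r_n&=F(h_n)+o(1).\label{e3}
\end{align}
\end{thm}

For the HTHS, $S(u)=\pi^{-1}\arctan(\pi/u)$ when $u>0$. Hence
\[
nR_n(0)=\log\log n-(1+o(1))\frac{\log\log\log n}{\log n},\qquad
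r_n(0)\sim\frac1{n\log n},\qquad \bar r_n\sim\frac{\log\log n}{n}.
\]
Table \ref{tab} lists other cases.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
Prior & $S(u)\sim$ & $nR_n(0)$, up to $o(1)$ & $nr_n(0)\sim$\\ \hline
HTHS & $1/u$ & $\log\log n$ & $1/\log n$\\
HTHS+ & $2/u$ & $\log\log n-\log2$ & $1/\log n$\\
$\mathrm{HTHS}_\lambda$ & $(\log u)/u$ & $\log\log n-\log\log\log n$ & $1/\log n$\\
$p\sim\mathrm{Beta}(1,b)$ & $\Gamma(1+b)u^{-b}$ & $b\log\log n-\log\Gamma(1+b)$ & $b/\log n$
\end{tabular}
\caption{Exact risks at the origin.}\label{tab}
\end{table}

The second theorem shows that neither \eqref{e2} nor \eqref{e3} can be improved without worsening the other.

\begin{thm}\label{thm:lower}
Let $h_n\to0$ be any positive sequence with $\log(1/h_n)=o(n)$. There is a sequence $\epsilon_n\to0$ such that, for all large $n$, every predictor satisfies
\begin{equation}\label{lb}
(1+\epsilon_n)\frac{nr_n(0)}{h_n}+n\bar r_n\ge F(h_n)+1-\epsilon_n .
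\end{equation}
In particular,
\begin{align*}
nr_n(0)\le(1+o(1))h_n&\ \Longrightarrow\ n\bar r_n\ge F(h_n)-o(1),\\
n\bar r_n\le F(h_n)+o(1)&\ \Longrightarrow\ nr_n(0)\ge(1-o(1))h_n .
\end{align*}
For every such sequence $h_n$, some predictor satisfies both \eqref{e2} and \eqref{e3}.
\end{thm}

Summing the one-step bounds gives the optimal form of \eqref{old}.

\begin{cor}\label{cor}
(a) Let $c\in\R$. Every predictor with $\bar r_n\le\bar r_n^{\,\mathrm{HTHS}}+(c+o(1))/n$ satisfies
\[
R_n(0)\ge(e^{-c}-o(1))\frac{\log\log n}{n}.
\]
The prior \eqref{hier} with $p\sim\mathrm{Beta}(1,e^{-c})$ meets the constraint and attains the bound. For $c=0$ this prior is the HTHS.

(b) Every predictor with $nR_n(0)\le(\log n)^{o(1)}$ has $\limsup n\bar r_n/\log\log n\ge1$. The constant $1$ is attained by the HTHS, and also by a prior with $nR_n(0)=O(1)$.
\end{cor}

\section{Extension}\label{sec:ext}
We now allow several parameters, arbitrary true values and loss of identifiability. Let $f:\R^d\to\R^m$ be a nonconstant polynomial map, and let
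\[
y_k\mid\phi\stackrel{iid}{\sim}\N_m\{f(\phi),I\},
\]
with risks defined as before. Examples include linear models of any rank, matrix and tensor factorizations, and networks with polynomial activations on a fixed design.

By a \emph{normal scale mixture} we mean a prior under which the $\phi_j$ are independent $\N(0,\sigma_j^2)$ given $(\sigma_1,\dots,\sigma_d)\in[0,\infty)^d$, whose joint law is arbitrary. This class contains the global-local priors, with any prior on the global scale, and the spike and slab priors with centered normal, Laplace or Student slabs.

\begin{thm}\label{thm:poly}
Fix $\phi_0\in\R^d$ and give the $\phi_j$ independent HTHS(+) priors.
\begin{enumerate}
\item[(a)] There are a rational $\lambda\ge0$, an integer $\kappa$ and an integer $\nu\ge0$ such that
\[
nR_n(\phi_0)=\frac\lambda2\log n+\kappa\log\log n-\nu\log\log\log n+O(1).
\]
\item[(b)] There is $C=C(f,\phi_0)$ such that, for all $n\ge3$, the risk $R_n'$ of every normal scale mixture satisfies
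\[
nR_n'(\phi_0)\ge\frac\lambda2\log n-d\log\log n-C .
\]
\item[(c)] We have $\lambda=0$ if and only if $f(\phi_0)=f(0)$. In that case $\nu=0$, and $\kappa$ is the least number of coordinates that must be set to zero to make $f$ constant.
\item[(d)] If $f(\phi)=B\phi$, then $\nu=0$ and $\lambda$ is the least number of columns of $B$ whose span contains $B\phi_0$. Further, $\kappa$ is the least number of columns lying outside such a span of $\lambda$ columns.
\end{enumerate}
\end{thm}

The bound in (b) is uniform, so the competing prior may depend on $n$ and $\phi_0$. Part (a) is the counterpart of Watanabe's expansion \cite{Wat} for smooth priors, in which the coefficient of $\log n$ is always positive. Here it can vanish. For example, if $f$ is the product of a $p\times k$ and a $k\times q$ matrix and the true product is zero, then (c) gives $nR_n=k\min(p,q)\log\log n+O(1)$.

Part (d) covers the mean structure $\mu+\phi_i$, $i\le m$, of \cite{WY} when $\mu$ also has an HTHS prior. If no true mean is zero and the most frequent one occurs $j\ge2$ times, then
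\[
nR_n=\tfrac12(m-j+1)\log n+j\log\log n+O(1).
\]

\section{Conclusion}
Mixing over the shape parameter places the horseshoe hierarchy on the optimal trade-off between super-efficiency and worst-case predictive risk, with no tuning to the sample size. The behavior of the shape prior near $p=1$ selects the point on that trade-off. In polynomial models, the HTHS(+) has the smallest coefficient of $\log n$ available to a normal scale mixture. These results hold with the dimension and the global parameters fixed. Their error terms may decay very slowly, so they should not be used as numerical approximations at moderate $n$.

\appendix
\section{Proofs for Section 2}
Throughout the proofs, $c$ and $C$ are positive constants whose values may change, and $N$ is standard normal.

\subsection{Proposition \ref{prop} and Table \ref{tab}}
Integrating out $\omega$ and writing $q=1-p$ gives
\begin{equation}\label{g}
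g(u)=\frac1{1+e^{-u}}\int_0^1\frac{\sin\pi q}{\pi}\,e^{-qu}\,\varpi(1-q)\,dq .
\end{equation}
Thus $(\log g)'(u)=(1+e^u)^{-1}-\bar q(u)$, where $\bar q(u)$ is the mean of $q$ under the normalized integrand. For large $u$ the integral is at least $cu^{-k-2}$, while the range $q>(k+3)u^{-1}\log u$ contributes at most $u^{-k-3}$. Hence $\bar q(u)=O(u^{-1}\log u)$. The substitution $(u,p)\mapsto(-u,1-p)$ handles $u\to-\infty$, and \eqref{A} follows.

For $\mathrm{HTHS}_\lambda$ we have $\varpi(p)\ge\int_0^1z(1+z)^{-2}dz$, and $\varpi(1-q)\sim\log(1/q)$ as $q\to0$. So \eqref{g} gives $g(u)\sim u^{-2}\log u$. For $\mathrm{Beta}(1,b)$ it gives $g(u)\sim b\,\Gamma(1+b)u^{-b-1}$. Table \ref{tab} follows by integration and Theorem \ref{thm:exact}. \qed

\subsection{The Function $W$}
\begin{lem}\label{lem:W}
The maximizer in \eqref{F} is $t-a_t$, where $t\psi(a_t)\to2$ as $t\to\infty$. Moreover $W'(t)\sim2t$ and $W(t)=t^2-(2+o(1))t\sqrt{2\log t}$.
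\end{lem}
\begin{proof}
The function $\theta^2\Phi(t-\theta)$ is strictly log-concave. Its maximizer is the unique solution of $\theta\psi(a)=2\Phi(a)$ with $a=t-\theta$, and is smooth in $t$. Since $\psi/\Phi$ is positive and decreasing, $a\to\infty$. Then $\psi(a)\ge1/t$, so $a\le\sqrt{2\log t}$ and $\theta\sim t$. It follows that $t\psi(a)\to2$, that $a\sim\sqrt{2\log t}$, and that $1-\Phi(a)=o(1/t)$. This gives the expansion of $W$. Finally, $W'(t)=\theta^2\psi(a)\sim2t$.
\end{proof}

Since $t^2=2\log(1/h)+O(\log\log(1/h))$, the first part of \eqref{Fprop} follows. The second follows from $dF/d\log h=\frac12W'(t)/(t^{-1}-t)\to-1$.

\subsection{The Posterior Mean}
For real $s>0$ put $\theta=\sqrt s\,\phi$ and $X\mid\theta\sim\N(\theta,1)$. Let $\delta=\delta_s$ be the posterior mean of $\theta$ given $X$, and let $M_s(\theta)=\E_\theta\{\delta(X)-\theta\}^2$. For every proper prior and $n\ge1$,
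\begin{equation}\label{BGX}
r_n(\phi_0)=\frac12\int_n^{n+1}M_s(\sqrt s\,\phi_0)\,\frac{ds}{s}.
\end{equation}
This is Theorem 1 of \cite{BGX}, with past variance $1/n$ and future variance $1$, after the substitution $s=1/v$.

Assume \eqref{A} and let $s\to\infty$. Put
\[
L=\log s,\qquad h=H(L),\qquad t=t(h),\qquad \rho(v)=g(L-v)/g(L).
\]
The function $\log\rho$ is $K$-Lipschitz, and
\begin{equation}\label{rho}
|\log\rho(v)|\le\epsilon|v|\quad(v\in\R),\qquad\epsilon=CL^{-\alpha}.
\end{equation}
For $|v|\le L/2$ this is immediate from \eqref{A}. For $|v|>L/2$ it holds because $(1+|u|)^{-\alpha}$ has integral at most $C|v|^{1-\alpha}$ over any interval of length $|v|$.

Since $1/h\ge\int_{-\infty}^0\rho\ge1/\epsilon$, we have $h\to0$. Since $h\ge g(L)\ge g(0)e^{-KL}$, we also have $t^2=O(L)$, and so $\epsilon\log t\to0$. We may assume $\epsilon\le1/4$. Let $\Lambda(w)=e^w/(1+e^w)$.

\begin{lem}\label{lem:delta}
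Write $x=t+w/t$.
\begin{enumerate}
\item[(i)] For fixed $w$, $\delta(x)/t\to\Lambda(w)$.
\item[(ii)] For $0\le x\le t$, we have $0\le\delta(x)\le Ch/\psi(x)\le Cte^{-|w|/2}$.
\item[(iii)] For $x\ge t$, we have $0\le x-\delta(x)\le Cte^{-w/2}+C/t$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $v=L-\log\gamma$ and $\tau=1/(1+e^v)$. Given $\gamma$, $X\sim\N(0,1/\tau)$. The marginal density of $X$ is therefore $S(L)A(x)\psi(x)$, where
\[
A(x)=1+h\int_\R\big\{\tau^{1/2}e^{(1-\tau)x^2/2}-1_{\{v<0\}}\big\}\rho(v)\,dv .
\]
Also $\delta(x)=A'(x)/A(x)=x-x\E(\tau\mid x)$. By \eqref{rho}, $A(0)=1+O(h)$. Differentiate, use $|dv|=d\tau/\{\tau(1-\tau)\}$, and substitute $y=x\sqrt\tau$. For $x>0$ this gives
\begin{equation}\label{J}
A'(x)=\frac{hJ(x)}{\psi(x)},\qquad
J(x)=2\int_0^x\psi(y)\,\rho\{\log(x^2/y^2-1)\}\,dy .
\end{equation}

Let $x\le2t$. On $y\le x/2$, \eqref{rho} gives $|\log\rho|\le2\epsilon\log(2t)+2\epsilon|\log y|$. On $x/2<y<x$ it gives $\rho\le C(1-y/x)^{-1/4}$, so this range contributes at most $Cx\psi(x/2)$. By dominated convergence,
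\begin{equation}\label{Jlim}
J\le C\text{ on }(0,2t],\qquad J(x)\to1\text{ whenever }s,x\to\infty\text{ with }x\le2t .
\end{equation}
As $A\ge A(0)\ge1/2$ and $h/\psi(x)=te^{-(t^2-x^2)/2}$, this proves (ii). For fixed $w$, \eqref{J}, \eqref{Jlim} and $\int_0^x1/\psi\sim1/\{x\psi(x)\}$ give $A'(x)/t\to e^w$ and $A(x)\to1+e^w$. This proves (i).

For (iii), scale the posterior of $\tau$ to have total mass $A(x)$. The mass of $\{\tau\ge1/2\}$ is at most
\[
1+h\int_{-\infty}^0\big(e^{(1-\tau)x^2/2}-1\big)\rho(v)\,dv\le1+Chx^2e^{x^2/4}.
\]
On $\{\tau<1/2\}$ the density in the variable $y$ is
\[
\frac{2h}{x\psi(x)}\,\frac{\psi(y)\rho(v)}{1-\tau},\qquad
v=2\log x-2\log y+O(1),\quad 0<y<x/\sqrt2 .
\]
For $y\ge1$, the Lipschitz property places $\rho(v)/\rho(2\log x)$ between $cy^{-2K}$ and $Cy^{2K}$. Using the range $1\le y\le2$, the mass of $\{\tau<1/2\}$ is therefore at least $ch\rho(2\log x)/\{x\psi(x)\}$, and
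\[
\E(y^2\mid x,\ \tau<1/2)\le1+C\int_1^\infty y^{2+2K}\psi(y)\,dy\le C .
\]
For $x\ge t$ we have $\rho(2\log x)\ge x^{-2\epsilon}\ge ct/x$. Combining these bounds,
\begin{align*}
x\E(\tau\mid x)&\le\frac Cx+C\,\frac{x^3\psi(x)}{ht}\big(1+hx^2e^{x^2/4}\big)\\
&\le\frac Ct+Ct(1+w)^3e^{-w}+\frac Ct\,x^5e^{-x^2/4}.
\end{align*}
This proves (iii).
\end{proof}

\begin{lem}\label{lem:M}
We have $M_s(0)=(2+o(1))h$ and $\sup_\theta M_s(\theta)\le W(t)-2+o(1)$.
\end{lem}
\begin{proof}
With $x=t+w/t$,
\[
\frac{M_s(0)}{2h}=\int_{-t^2}^\infty\frac{\delta(x)^2}{t^2}\,\frac{\psi(x)}{\psi(t)}\,dw .
\]
For $w<0$ the integrand is at most $C\psi(t)/\psi(x)\le Ce^{-|w|/2}$, by Lemma \ref{lem:delta}(ii). For $w>0$ it is at most $(1+w)^2e^{-w}$. So the integral tends to $\int\Lambda(w)^2e^{-w}dw=1$.

For the second claim take $\theta\ge0$, by symmetry, and write $X=\theta+N$ and $a=t-\theta$. For $x>t$, Lemma \ref{lem:delta} lets us write $x-\delta(x)=e_1+e_2$, where $0\le e_1\le Cte^{-w/2}$, $0\le e_2\le C/t$, and $e_1/t\to1-\Lambda(w)$ for fixed $w$. Then
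\[
M_s(\theta)=\theta^2\Phi(a)+I_0+I_1+I_2,
\]
where
\begin{gather*}
I_0=\E[\delta^2-2\theta\delta;\,X\le0],\qquad I_1=\E[\delta^2-2\theta\delta;\,0<X\le t],\\
I_2=\E[(N-e_2-e_1)^2;\,X>t].
\end{gather*}
For $x\le0$ we have $\psi(x-\theta)\le e^{-\theta^2/2}\psi(x)$. Hence, uniformly in $\theta$,
\[
0\le I_0\le e^{-\theta^2/2}\{M_s(0)+2\theta M_s(0)^{1/2}\}=o(1).
\]
Since $X$ has a bounded density, Lemma \ref{lem:delta} also gives $I_1+I_2\le Ct$.

It suffices to treat sequences $(s,\theta)$ along which $M_s(\theta)\ge W(t)-3$. Along these, Lemma \ref{lem:W} gives $\theta^2\Phi(a)\ge t^2-O(t\sqrt{\log t})$. Because $\theta^2\Phi(a)\le t^2\Phi(a)+Ct$, this forces $a\to\infty$. Because $\Phi\le1$, it also forces $a=O(\sqrt{\log t})$.

Thus $\theta/t\to1$, and the ratio $\psi(a+w/t)/\psi(a)$ tends to $1$ and is at most $e^{|w|/4}$. Dominated convergence gives
\[
\frac{I_1}{t\psi(a)}\to\int_{-\infty}^0(\Lambda^2-2\Lambda),\qquad
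\frac{\E[e_1^2;X>t]}{t\psi(a)}\to\int_0^\infty(1-\Lambda)^2=\int_{-\infty}^0\Lambda^2 .
\]
The two limits sum to $-2\int_{-\infty}^0\Lambda'=-1$. Next, $\E[(N-e_2)^2;N>a]\to0$, so Minkowski's inequality gives $I_2\le(1+o(1))\E[e_1^2;X>t]+o(1)$. Therefore
\[
M_s(\theta)\le\theta^2\Phi(a)-(1+o(1))\,t\psi(a)+o(1).
\]
Fix $\beta\in(0,1)$. Since $\theta^2\{\Phi(a)-\Phi(a-\beta/t)\}=(\beta+o(1))t\psi(a)$, we obtain
\[
M_s(\theta)\le\theta^2\Phi(t-\beta/t-\theta)+o(1)\le W(t-\beta/t)+o(1)=W(t)-2\beta+o(1).
\]
Now let $\beta\uparrow1$.
\end{proof}

\subsection{Proof of Inequality \eqref{lb}}
Put $t=t(h_n)$, $\theta=t-a_t$ and $\eta=2\psi(t)/\psi(a_t)$. Then $\eta\sim h_n$ by Lemma \ref{lem:W}, and $t^2=o(n)$. Consider the prior with weights proportional to $1,\eta/2,\eta/2$ at $\phi=0,\ \theta/\sqrt n,\ -\theta/\sqrt n$. For $s\in[n,n+1]$ let
\[
\theta_s=\theta\sqrt{s/n},\qquad t_s=\theta_s/2+\theta_s^{-1}\log(2/\eta),
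\]
so that $\frac\eta2\psi(x-\theta_s)/\psi(x)=e^{\theta_s(x-t_s)}$. Since $\log(2/\eta)=\theta t-\theta^2/2$, we have $t_s=t+O(t/n)$. Hence $\tilde a_s=t_s-\theta_s$ equals $a_t+O(t/n)$.

We bound the weighted quadratic risk from below. On $x>0$, discard the negative atom and use
\[
\min_z\{Pz^2+Q(z-\theta_s)^2\}=\theta_s^2\,\frac{PQ}{P+Q}
\]
with $P=\psi(x)$ and $Q=\frac\eta2\psi(x-\theta_s)$. Treat $x<0$ symmetrically. For the three-point prior this gives
\[
\frac{M_s(0)}\eta+M_s(\theta_s)
\ge\theta_s^2\int_0^\infty\frac{\psi(x-\theta_s)\,dx}{1+e^{\theta_s(x-t_s)}}
\ge\theta_s^2\,\E\,\Phi(\tilde a_s+\xi/\theta_s)-\theta_s^2\Phi(-\theta_s),
\]
where $\xi$ has distribution function $\Lambda$. Now $\E\xi=0$, $\E\xi^2<\infty$, $\tilde a_s\to\infty$, and $\psi'$ is bounded and vanishes at infinity. Taylor's formula and dominated convergence show that the right side is $\theta_s^2\Phi(\tilde a_s)+o(1)$, uniformly in $s$. Since $\psi(a_t)=O(1/t)$, this is $W(t)+O(t^2/n)+o(1)=W(t)+o(1)$.

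The posterior predictive density minimizes the prior average of the K-L risk over all predictors. By \eqref{BGX}, every predictor therefore satisfies
\[
\frac{nr_n(0)}\eta+n\bar r_n\ge\frac n2\log\Big(1+\frac1n\Big)\{W(t)-o(1)\}=F(h_n)+1-o(1).
\]
The error terms do not depend on the predictor. This proves \eqref{lb}. \qed

\subsection{Proofs of Theorems \ref{thm:exact} and \ref{thm:lower} and Corollary \ref{cor}}
Since $(\log H)'=(\log g)'+H\to0$, we have $H(\log s)\sim h_n$ uniformly for $s\in[n,n+1]$. Lemma \ref{lem:M}, \eqref{BGX} and \eqref{Fprop} give \eqref{e2} and the upper bound in \eqref{e3}. The lower bound in \eqref{e3} follows from \eqref{lb}, which applies because $\log(1/h_n)=O(\log n)$.

For \eqref{e1}, take $s=n$. By sufficiency of the sample mean,
\[
nR_n(0)=-\log S(L)-\E\log A(N),\qquad
\E\log A(N)=\log A(0)+2\int_0^\infty\delta(x)\Phi(-x)\,dx .
\]
We have $\log A(0)=O(h)$. The range $x\ge t-1$ contributes $O(h)$, by Lemma \ref{lem:delta}(ii) on $[t-1,t]$ and by $\delta(x)\le x$ beyond $t$. On $[0,t-1]$, \eqref{J} and \eqref{Jlim} show that $A\to1$ uniformly. Since $\Phi(-x)/\psi(x)\sim1/x$, this range contributes
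\[
(2+o(1))h\int_0^{t-1}J(x)\frac{\Phi(-x)}{\psi(x)}\,dx\sim2h\log t\sim h\log\log\frac1h .
\]
This completes Theorem \ref{thm:exact}.

For the last claim of Theorem \ref{thm:lower}, let $H$ be the HTHS hazard and choose $L_n\to\infty$ with $H(L_n)=h_n$. At time $n$, use the HTHS with $\gamma$ multiplied by $Z_n=ne^{-L_n}$. This replaces $M_s$ by $M_{s/Z_n}$ in \eqref{BGX}, and the same argument gives \eqref{e2} and \eqref{e3}.

In Corollary \ref{cor}(a), \eqref{e3} and \eqref{Fprop} turn the constraint into $n\bar r_n\le F(e^{-c}/\log n)+o(1)$. Theorem \ref{thm:lower} gives $r_n(0)\ge(e^{-c}-o(1))/(n\log n)$, and summation gives the bound. Attainment follows from Theorem \ref{thm:exact} and Table \ref{tab}.

For (b), suppose that $\limsup n\bar r_n/\log\log n<\beta<1$. Then $n\bar r_n\le F\{(\log n)^{-\beta}\}$ eventually. Theorem \ref{thm:lower} gives $nR_n(0)\ge c(\log n)^{1-\beta}$, a contradiction. Finally, put mass $1/2$ at $\phi=0$ and take $g(u)\propto(e+u^2)^{-1/2}\log^{-2}(e+u^2)$. Then $S\ge1/2$ and $H(u)\asymp1/(u\log^2u)$. Theorem \ref{thm:exact} gives $nR_n(0)=O(1)$ and $n\bar r_n\sim\log\log n$. \qed

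\section{Proof of Theorem \ref{thm:poly}}
The notation of this section is independent of the previous one. Put $f_0=f(\phi_0)$ and $Q=|f-f_0|^2$. For any prior $\Pi$, with $N\sim\N_m(0,I)$,
\[
nR_n(\phi_0)=-\E\log\int\exp\{\sqrt n\,N\cdot(f-f_0)-nQ/2\}\,d\Pi .
\]
The inequality $\sqrt n\,N\cdot(f-f_0)\le|N|^2+nQ/4$ gives a lower bound. Jensen's inequality, for the probability measure proportional to $e^{-nQ/2}d\Pi$, gives an upper bound. Thus
\begin{equation}\label{sand}
-m-\log\int e^{-nQ/4}d\Pi\le nR_n(\phi_0)\le-\log\int e^{-nQ/2}d\Pi .
\end{equation}
Let $V(\varepsilon)=\Pi(|f-f_0|<\varepsilon)$ and $\ell=\log(1/\varepsilon)$. Both integrals in \eqref{sand} lie between
\begin{equation}\label{shell}
e^{-1/2}V(n^{-1/2})\qquad\text{and}\qquad\sum_{k\ge1}e^{-(k-1)^2/4}V(kn^{-1/2}).
\end{equation}
For (a) it is therefore enough to prove that
\begin{equation}\label{V}
V(\varepsilon)\asymp e^{-\lambda\ell}\ell^{-\kappa}(\log\ell)^\nu\qquad(\varepsilon\to0),
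\end{equation}
since \eqref{V} implies $V(k\varepsilon)\le Ck^CV(\varepsilon)$ for $k\ge1$.

Under the HTHS(+), $\log|\phi_j|$ is the sum of a Cauchy variable and an independent variable with finite second moment. The ratio $(1+|x|)/(1+|x-y|)$ lies between $(1+|y|)^{-1}$ and $1+|y|$. So the density of $\phi_j$ is comparable to
\[
|\phi_j|^{-1}(1+|\log|\phi_j||)^{-2}.
\]
In particular $\Pr(|\phi_j|\le\varepsilon)\asymp1/\ell$. The same estimate holds for the scale $\sigma_j=\gamma_j^{-1/2}$.

\paragraph{Part (a).}
Apply Hironaka's theorem \cite{Hir} to $(\mathbb P^1)^d$ over $\R$ and the divisor formed by $\{Q\phi_1\cdots\phi_d=0\}$ and the points at infinity. It yields a compact real analytic manifold, identified with $\R^d$ outside null sets, with the following property. In suitable coordinates $u$ near each point, each of $Q,\phi_1,\dots,\phi_d$ and the Jacobian is a monomial with integer exponents times a nonvanishing analytic function.

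Cover the manifold by finitely many coordinate cubes $[-1,1]^d$, and put $|u_i|=e^{-x_i}$. Up to constant factors and bounded shifts of $\ell$, $V(\varepsilon)$ is then bounded above and below by a finite sum of integrals
\begin{equation}\label{I}
I(\ell)=\int_{x\ge0,\ b\cdot x\ge\ell}e^{-a\cdot x}w(x)\,dx,\qquad
w(x)=\prod_{j=1}^d(1+|c_j\cdot x|)^{-2},
\end{equation}
with $a,b,c_j\in\mathbb Q^d$. Here $|f-f_0|\asymp e^{-b\cdot x}$ and $|\phi_j|\asymp e^{-c_j\cdot x}$, and $d\phi/\prod_j|\phi_j|$ is comparable to $e^{-a\cdot x}dx$.

Divide the orthant into rational simplicial cones on which $b\cdot x$ and each $c_j\cdot x$ have constant sign, and map each cone linearly onto the orthant. Cones with $b\le0$ do not contribute for large $\ell$. We may thus assume that $c_j\ge0$, $b\ge0$ and $b\ne0$. Since the prior is proper, $\int e^{-a\cdot x}w\,dx<\infty$, and hence $a\ge0$.

Fix one cone. Let $\lambda=\min\{a_i/b_i:b_i>0\}$ and $P=\{i:a_i>\lambda b_i\}$. First set $x_P=0$ and integrate only over the other variables. On this subspace $a\cdot x=\lambda b\cdot x$, so the integral is
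\[
I_0(\ell)=\int_{\max(\ell,0)}^\infty e^{-\lambda T}k(T)\,dT,
\]
where $k$ is the density of $b\cdot x$ under $w(x)dx$. Properness shows that $I_0$ is bounded on $\R$.

For $z$ in a compact subset of $(0,\infty)$ we have $w(zx)\asymp w(x)$, and hence $k(zT)\asymp k(T)$. For a large constant $C_0$ and all large $T$, it follows that
\begin{equation}\label{k}
Tk(T)\asymp\int w(x)\,1\Big\{T\le\max_{i\notin P,\ b_i>0}(1+x_i)\le C_0T\Big\}dx .
\end{equation}
Split this integral according to the increasing order of the numbers $\log(1+x_i)$. Use their successive gaps $z_1,z_2,\dots\ge0$, starting from zero, as variables. Each $1+c_j\cdot x$ is comparable to $1$ or to one of the $1+x_i$. So each piece is comparable to
\[
\int_{z\ge0}e^{\sum_i\beta_iz_i}\,1\{\log T\le z_1+\dots+z_l\le\log(C_0T)\}\,dz
\]
for some $l\ge1$ and integers $\beta_i$. The variables $z_i$ with $i>l$ contribute a constant, which is finite by properness. The others contribute a quantity of order $T^\beta(\log T)^\nu$, where $\beta=\max_{i\le l}\beta_i$ is attained $\nu+1$ times.

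Keeping the largest piece gives $k(T)\asymp T^{\beta-1}(\log T)^\nu$. Hence $I_0(\ell)$ has the form \eqref{V}. If $\lambda>0$, then $\kappa=1-\beta$. If $\lambda=0$, then finiteness forces $\beta<0$, and $\kappa=-\beta$.

Now restore $x_P$. This multiplies $w$ by a factor between $c(1+|x_P|)^{-2d}$ and $1$, and it shifts $\ell$ by $y=b_P\cdot x_P$. The form and boundedness of $I_0$ give, for large $\ell$,
\[
I_0(\ell)\le I_0(\ell-y)\le Ce^{\lambda y}(1+y)^CI_0(\ell)\qquad(y\ge0).
\]
Since $a_i>\lambda b_i$ on $P$, integration over $x_P$ gives $I\asymp I_0$. At least one cone contributes, because $V>0$. The largest contribution gives \eqref{V}, with $\lambda$ equal to the smallest of the exponents of the cones.

\paragraph{Part (b).}
We may assume $\lambda>0$. Condition on positive scales $\sigma_j$. The density of $\phi_j$ is at most $|\phi_j|^{-1}e^{-|\log(|\phi_j|/\sigma_j)|}$, a function whose integral is $4$. Using these majorants in \eqref{I} replaces $w$ by
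\[
w_\xi(x)=\exp\Big(-\sum_j|c_j\cdot x-\xi_j|\Big),\qquad\xi_j=\pm\log\sigma_j ,
\]
and shows that $\int e^{-a\cdot x}w_\xi\,dx\le C$ for all $\xi\in\R^d$.

Let $O=\{i:a_i=0\}$. Restricting the other variables to $[0,1]$ shows that $\int w_\xi(x_O,0)\,dx_O\le C$ for all $\xi$. Those other variables only translate $\xi$, so the same bound holds whatever their values. In every contributing cone $a\ge\lambda b$. The integral over $b\cdot x\ge\ell$ is therefore at most
\[
C\int_{a\cdot x\ge\lambda\ell}e^{-a\cdot x}\,dx_{O^c}\le Ce^{-\lambda\ell}(1+\ell)^d .
\]
Thus $V(\varepsilon)\le C\varepsilon^\lambda\{1+\max(\ell,0)\}^d$ for all $\varepsilon>0$, uniformly in the scales. The bound extends to zero scales by weak convergence, since $\{|f-f_0|<\varepsilon\}$ is open. It extends to mixtures by averaging. Now apply \eqref{sand} and \eqref{shell}.

\paragraph{Part (c).}
Let $D$ be the degree of $f$. The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a polynomial $G$ of degree at most $D$ in independent standard normal variables satisfies
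\[
\Pr(|G|\le\varepsilon)\le C_D(\varepsilon/\|G\|_{L^2})^{1/D}.
\]
Let $m(\sigma)$ be the largest value at $\sigma$ of a monomial occurring in some coordinate of $f-f_0$. Condition on $\sigma$ and apply the inequality to that coordinate. By equivalence of norms on polynomials of bounded degree, the conditional probability of $\{|f-f_0|<\varepsilon\}$ is at most $C\{\varepsilon/m(\sigma)\}^{1/D}$. Hence
\[
V(\varepsilon)\le C\varepsilon^{1/(2D)}+\Pr\{m(\sigma)\le\varepsilon^{1/2}\}.
\]
If $f(0)\ne f_0$, then $m(\sigma)\ge1$, and so $\lambda>0$.

Suppose that $f(0)=f_0$. The number $\kappa$ described in (c) is the least size of a set of variables meeting every monomial of $f-f_0$. If $m(\sigma)\le\varepsilon^{1/2}<1$, every monomial contains a variable with $\sigma_j\le\varepsilon^{1/(2D)}$. So at least $\kappa$ scales are this small, and $V(\varepsilon)\le C\ell^{-\kappa}$. Conversely, require $|\phi_j|\le c\varepsilon$ on a smallest such set of variables and $|\phi_j|\le1$ elsewhere. This gives $V(\varepsilon)\ge c\ell^{-\kappa}$.

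\paragraph{Part (d).}
The case $f_0=0$ is covered by (c), so assume $f_0\ne0$. Let $\mathcal E$ be the finite family of subspaces that are spanned by columns of $B$ and contain $f_0$. For $E\in\mathcal E$, let $\kappa(E)$ be the number of columns outside $E$. It suffices to show that
\[
V(\varepsilon)\asymp\sum_{E\in\mathcal E}\varepsilon^{\dim E}\ell^{-\kappa(E)} .
\]

For the lower bound, choose a basis of $E$ among the columns. Require $|\phi_j|\le c\varepsilon$ for columns outside $E$, and $|\phi_j|\le1$ for the nonbasis columns in $E$. Given these coordinates, it is enough that the basis coordinates lie in a certain cube of side $c\varepsilon$. That cube lies in a fixed bounded set, where the prior density is bounded below.

For the upper bound, condition on the scales and order the columns by decreasing scale. Let $E$ be the span of the shortest initial segment whose span contains $f_0$. Let $\sigma_*$ be the last scale in that segment, and let $\sigma_E$ be the largest scale of a column outside $E$. If there is no such column, read $\min(1,\varepsilon/\sigma_E)$ as $1$.

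The point $f_0$ is at distance at least $c$ from the span of the columns preceding the last one in the segment. So for small $\varepsilon$, on the event $|B\phi-f_0|<\varepsilon$, some coordinate with scale at most $\sigma_*$ has $|\phi_j|\ge c$. On this event the normal density is at most $Ce^{-c/\sigma_*^2}$ times the normal density with doubled variances.

Under the latter density, choose $\dim E$ independent columns from the segment and fix all other coordinates. The event confines the free coordinates to a set of volume $O(\varepsilon^{\dim E})$. If the column with scale $\sigma_E$ is also left free, the volume is $O(\varepsilon^{\dim E+1})$. The conditional probability of the event is therefore at most
\[
Ce^{-c/\sigma_*^2}(\varepsilon/\sigma_*)^{\dim E}\min(1,\varepsilon/\sigma_E)
\le C\varepsilon^{\dim E}\min(1,\varepsilon/\sigma_E).
\]
Bound this by its sum over $E\in\mathcal E$ and take expectations. For each fixed $E$ with $\kappa(E)\ge1$,
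\[
\E\min(1,\varepsilon/\sigma_E)\le\varepsilon^{1/2}+\Pr(\sigma_E\le\varepsilon^{1/2})\le C\ell^{-\kappa(E)} .
\]
This completes the proof. \qed

\end{document}
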